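# COUNTING THE LOCAL MINIMIZERS OF SMOOTHLY REGULARIZED IMAGE DEBLURRING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local minimizers a least squares problem in $n$ pixels can have under the smooth regularizers $\sum_j\log(1+x_j^2)$ and $\sum_j x_j^2/(1+x_j^2)$. Uncoupled pixels give at most $2^n$. For the logarithmic regularizer, we prove that $2^n$ is the exact maximum over data and regularization parameters whenever the blurring matrix $A$ has full column rank and a change of pixel signs makes the off-diagonal entries of $A^TA$ nonpositive. The same holds for the second regularizer under an additional sign condition on the data. For general matrices the bound is false. There is an absolute constant $c>2$ such that, for both regularizers and all large $n$, some problems have at least $c^n$ nondegenerate local minimizers. Their matrices have positive entries and can be taken arbitrarily close to the identity, but they need not be Toeplitz. We do not compute $c$.

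**Mathematics Subject Classification.** 90C26, 68U10, 65H10.

**Keywords.** Image deblurring, nonconvex regularization, local minimizers, topological degree.

## 1. INTRODUCTION

We study the unconstrained problem

$$\min_{x\in\mathbb R^n}F(x)=\frac12\|Ax-y\|^2+\lambda\sum_{j=1}^n\phi(x_j),\tag{1.1}$$

where $A$ is a blurring matrix, $y$ is an observed image and $\lambda>0$. Two smooth nonconvex choices of $\phi$ are the Cauchy and Geman–McClure functions

$$\phi_1(t)=\log(1+t^2),\qquad \phi_2(t)=\frac{t^2}{1+t^2}.$$

Abdollahi and Fatemi [1] use problems of this form to compare their modified secant conjugate gradient method with other methods. For nonconvex objectives their theory gives $\liminf_k\|\nabla F(x^k)\|=0$, which does not identify the image that is restored. The quality of the restored images in their experiments varies considerably between methods. This suggests a question about the model: *how many local minimizers can (1.1) have?*

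The natural guess is $2^n$. An isolated pixel has at most two wells, one suppressing it and one retaining it. The bound $2^n$ also holds for every $A$ under the nonsmooth penalties that $\phi_1$ and $\phi_2$ imitate. For the $\ell_0$ penalty, it follows from Nikolova's description of the strict local minimizers [12]. For $\phi(t)=|t|^q$ with $0<q<1$, Chen, Xu and Ye [4] proved finiteness, and a short argument gives $2^n$ (Remark 2.3).

Less is known for smooth penalties. Durand and Nikolova [5] studied the stability of local minimizers. Counts for random problems appear in [11, 13]. For the closely related double-well energy on a graph, Stehlík [15] found $2^n$ stable states under weak coupling. The best general upper bound that we know comes from Bézout's theorem and an index count, as in [6]. It is $(3^n+1)/2$ for $\phi_1$ and $(5^n+1)/2$ for $\phi_2$.

Call $A$ *balanced* if some diagonal matrix $\Sigma$ with entries $\pm1$ makes all off-diagonal entries of $\Sigma A^TA\Sigma$ nonpositive. Our results are the following.

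- Every $A$ of full column rank admits data and a parameter with at least $2^n$ local minimizers, for $\phi_1$ and for $\phi_2$.
- For balanced $A$, at any coupling strength, there are at most $2^n$ strict local minimizers for $\phi_1$. For $\phi_2$ there are at most $3^n$, and at most $2^n$ if also $\Sigma A^Ty\ge0$.
- For general $A$ and large $n$, there can be $c^n$ local minimizers with $c>2$. The ratio to $2^n$ is unbounded even among matrices that become balanced when one column is deleted.

The upper bound uses the compatibility of nonpositive couplings with complex half-planes, an idea familiar from Lee and Yang [9]. Its one-variable form is related to the zero counts of Krein and Langer [8]. The counterexample builds a potential from many two-state units, in the spirit of Simon and Griffiths [14]. Its conclusion resembles the fact that a Gaussian mixture can have more modes than components [2].

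Section 2 collects the tools. Sections 3 and 4 determine the count for balanced matrices, and Section 5 treats general matrices. Section 6 gives examples and compares the bounds.

## 2. A SHORT REVIEW

Put $Q=A^TA$ and $b=A^Ty$. Up to a constant,

$$F(x)=\frac12x^TQx-b^Tx+\lambda\sum_j\phi(x_j).\tag{2.1}$$

Every pair $(Q,b)$ with $Q\succ0$ arises from $A=Q^{1/2}$ and $y=A^{-1}b$. For $p=1,2$ we have $\phi_p'(t)=2t/(1+t^2)^p$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. A critical point is *nondegenerate* if its Hessian is nonsingular.

We use three standard facts.

- **(F1)** A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [3, Chap. 6]. This inverse maps positive vectors to positive vectors.
- **(F2)** Let $U\subset\mathbb C^n$ be bounded and open. If polynomial maps $P^s:\mathbb C^n\to\mathbb C^n$ depend continuously on $s\in[0,1]$ and have no zeros on $\partial U$, then their number of zeros in $U$, counted with multiplicity, is finite and independent of $s$ [10, Chap. 9].
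- **(F3)** A nondegenerate local minimizer persists under perturbations that are small in $C^2$ near it.

For $\phi=\phi_p$, the critical points solve

$$(1+x_j^2)^p(Qx-b)_j+2\lambda x_j=0,\qquad j=1,\dots,n.\tag{2.2}$$

If $Q\succ0$, the leading forms $z_j^{2p}(Qz)_j$ have no common zero $z\neq0$ in $\mathbb C^n$. Indeed, such a zero would make the principal submatrix of $Q$ on its support singular. The complex solutions of (2.2) are therefore bounded, and by (F2) they are finite in number. In particular, all local minimizers are strict when $A$ has full column rank.

**Lemma 2.1.** *Let $\phi=\phi_p$, and suppose that (2.1) has $k$ strict local minimizers. There are arbitrarily small perturbations $(Q+\epsilon I,b')$, with $\epsilon>0$, for which all critical points are nondegenerate and there are at least $k$ local minimizers. If $b\ge0$, one can take $b'>0$.*

*Proof.* Surround the minimizers by disjoint closed balls such that $F$ is larger on each boundary than at the center. After a small perturbation, each ball still contains an interior minimizer. By Sard's theorem, almost every $b'$ is a regular value of $x\mapsto(Q+\epsilon I)x+\lambda(\phi'(x_j))_j$. ∎

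**Proposition 2.2.** *For $\phi=\phi_p$ and any $A$, problem (1.1) has at most $((2p+1)^n+1)/2$ strict local minimizers.*

*Proof.* Apply Lemma 2.1. Bézout's theorem for (2.2) gives at most $(2p+1)^n$ critical points. Since $\nabla F(x)-Qx$ is bounded and $Q\succ0$, the signs of their Hessian determinants sum to $1$. Each minimizer has sign $+1$. ∎

**Remark 2.3.** For $\phi(t)=|t|^q$ with $0<q<1$, each support carries at most one local minimizer. Suppose that $x\ne x'$ are local minimizers with the same support. Put $d=x-x'$, and let $D_j=(\phi'(x_j)-\phi'(x_j'))/d_j$ when $d_j\neq0$. The first- and second-order conditions give

$$d^TQd+\lambda\sum_{d_j\ne0} D_jd_j^2=0\le d^TQd+\lambda\sum_{d_j\ne0}\frac{\phi''(x_j)+\phi''(x_j')}2d_j^2 .$$

This is impossible, because $D_j>(\phi''(x_j)+\phi''(x'_j))/2$. For equal signs of $x_j,x_j'$, that inequality follows from strict concavity of $\phi''$ on each half-line. For opposite signs, it follows from $D_j>0>\phi''$.

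## 3. A LOWER BOUND FOR FULL-RANK MATRICES

**Theorem 3.1.** *Let $A$ have full column rank and let $\phi=\phi_p$, $p\in\{1,2\}$. There are $y$ and $\lambda$ for which (1.1) has at least $2^n$ nondegenerate local minimizers. The vector $A^Ty$ can be chosen in any prescribed open orthant.*

*Proof.* Choose $b^0$ in the orthant so that, for every nonempty $S\subset\{1,\dots,n\}$, all entries of $\xi^S=Q_{SS}^{-1}b^0_S$ are nonzero. This excludes only finitely many hyperplanes.

Both regularizers satisfy $\phi''>0$ on $[-\frac12,\frac12]$. Hence we can fix $\Lambda$ so large that, for every $S$ including $S=\emptyset$, the equations

$$\Lambda\phi'(v^S)=b^0_{S^c}-Q_{S^cS}\xi^S$$

have a solution with entries in $(-\frac12,\frac12)$. Here $\phi'$ acts componentwise.

Set $b=b^0/\epsilon$ and $\lambda=\Lambda/\epsilon$. For $x_S=\xi/\epsilon$ and $x_{S^c}=v$, stationarity becomes

$$\begin{aligned}
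Q_{SS}\xi+\epsilon Q_{SS^c}v+\Lambda\phi'(\xi/\epsilon)&=b^0_S,\\
Q_{S^cS}\xi+\epsilon Q_{S^cS^c}v+\Lambda\phi'(v)&=b^0_{S^c}.
\end{aligned}$$

Near $\xi^S$, the term $\phi'(\xi_j/\epsilon)=2\xi_j\epsilon^{2p-1}/(\epsilon^2+\xi_j^2)^p$ extends smoothly to $\epsilon=0$ and vanishes there. At $\epsilon=0$, the system has the solution $(\xi^S,v^S)$, with a nonsingular block triangular Jacobian. It therefore has a nearby solution for small $\epsilon>0$.

Along this solution, $\lambda\phi''(x_j)\to0$ for $j\in S$, and $\lambda\phi''(x_j)\to+\infty$ for $j\notin S$. Since $Q\succ0$, the Hessian is eventually positive definite. The $2^n$ minimizers are distinct because $S=\{j:|x_j|>\frac12\}$. ∎

## 4. THE COUNT FOR BALANCED MATRICES

The idea is to add a small imaginary vector to the data. For balanced matrices, this moves every nondegenerate minimizer into a product of upper half-planes. The number of solutions in that region does not depend on the coupling.

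**Theorem 4.1.** *Suppose that $\Sigma A^TA\Sigma$ has nonpositive off-diagonal entries, where $\Sigma$ is diagonal with entries $\pm1$. For any $y$ and $\lambda>0$, the number of strict local minimizers of (1.1) is at most*

1. *$2^n$, if $\phi=\phi_1$;*
2. *$3^n$, if $\phi=\phi_2$;*
3. *$2^n$, if $\phi=\phi_2$ and $\Sigma A^Ty\ge0$.*

*Proof.* Since $\phi$ is even, we may take $\Sigma=I$. By Lemma 2.1, we may assume that $Q\succ0$ and that all critical points are nondegenerate. In case 3 we may also assume $b>0$. Define

$$\Omega=\begin{cases}\{\operatorname{Im}z>0\}&\text{in cases 1 and 2},\\ \{\operatorname{Im}z>0,\ \operatorname{Re}z>0\}&\text{in case 3}.\end{cases}$$

For $s\in[0,1]$ and $\epsilon>0$, put $Q_s=(1-s)\operatorname{diag}(Q)+sQ$ and

$$P^s_j(z)=(1+z_j^2)^p\big((Q_sz)_j-b_j-\mathrm i\epsilon\big)+2\lambda z_j.\tag{4.1}$$

First, we associate a zero of $P^1$ in $\Omega^n$ with each local minimizer $x$. Let $H=\nabla^2F(x)$. By the holomorphic implicit function theorem, the equation $\nabla F(z)=\mathrm i\epsilon\mathbf 1$ has a solution

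$$z=x+\mathrm i\epsilon H^{-1}\mathbf 1+O(\epsilon^2).$$

The matrix $H$ is positive definite and has the same off-diagonal entries as $Q$. Thus $H^{-1}\mathbf 1>0$ by (F1). In case 3, stationarity reads

$$\Big(Q+\operatorname{diag}\big(2\lambda/(1+x_j^2)^2\big)\Big)x=b,$$

so (F1) also gives $x>0$. Fix $\epsilon$ small enough that the finitely many minimizers give distinct zeros of $P^1$ in $\Omega^n$.

Next, we show that $P^s$ has no zero on the boundary of $\Omega^n$. Let $z\in\overline\Omega^{\,n}$. If $z_j$ is real, then

$$\operatorname{Im}\frac{P_j^s(z)}{(1+z_j^2)^p}=s\sum_{l\ne j}Q_{jl}\operatorname{Im}z_l-\epsilon<0.\tag{4.2}$$

In case 3 we must also consider purely imaginary $z_j$. If $z_j=\mathrm i$, then $P_j^s(z)=2\lambda\mathrm i\ne0$. Otherwise,

$$\operatorname{Re}\frac{P_j^s(z)}{(1+z_j^2)^2}=s\sum_{l\ne j}Q_{jl}\operatorname{Re}z_l-b_j<0.\tag{4.3}$$

Each $Q_s$ is positive definite. The argument following (2.2), together with compactness of $[0,1]$, bounds the zeros of $P^s$ uniformly in $s$. By (F2), $P^1$ and $P^0$ have the same number of zeros in $\Omega^n$.

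Finally, we count the zeros of $P^0$. Its components are polynomials in separate variables, of the form

$$(1+z^2)^p(qz-\beta)+2\lambda z,\qquad q=Q_{jj}>0,\quad\beta=b_j+\mathrm i\epsilon.\tag{4.4}$$

By the boundary argument, (4.4) has no zero on $\partial\Omega$ for any $\lambda>0$. We may therefore count its zeros in $\Omega$ as $\lambda\downarrow0$. One zero tends to $\beta/q\in\Omega$, while $p$ zeros tend to each of $\mathrm i$ and $-\mathrm i$. This gives $p+1$ zeros in the upper half-plane and proves cases 1 and 2.

In case 3, the two zeros near $\mathrm i$ are

$$z=\mathrm i\pm\left(\frac{\lambda}{2(q+\mathrm i\beta)}\right)^{1/2}+O(\lambda).$$

The number $q+\mathrm i\beta$ is not real, because $b_j>0$. Exactly one of these zeros therefore has positive real part for small $\lambda$. Hence (4.4) has two zeros in $\Omega$, and $P^0$ has $2^n$ zeros in $\Omega^n$. ∎

Together with Theorem 3.1, this gives the exact count.

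**Corollary 4.2.** *For every balanced $A$ of full column rank, the maximum over $y$ and $\lambda$ of the number of local minimizers is $2^n$ for $\phi_1$. The same holds for $\phi_2$ when the data are restricted by $\Sigma A^Ty\ge0$.*

## 5. THE COUNT FOR GENERAL MATRICES

In this section $\phi$ is any function that is $C^4$ near a point $\bar t$ at which

$$\phi''(\bar t)<0,\qquad\phi'''(\bar t)=0,\qquad\phi''''(\bar t)>0.\tag{5.1}$$

Both of our regularizers qualify, since

$$\phi_1'''(t)=\frac{4t(t^2-3)}{(1+t^2)^3},\quad\phi_1''(\sqrt3)=-\frac14,\qquad
\phi_2'''(t)=\frac{24t(t^2-1)}{(1+t^2)^4},\quad\phi_2''(1)=-\frac12 .$$

A *quartic model* is a polynomial

$$P(v)=\frac14\sum_jv_j^4+\frac12v^TJv-h^Tv,$$

where $J$ is any symmetric matrix. Its *graph* joins $j\ne l$ when $J_{jl}\neq0$.

Consider a sum of univariate quartics with positive leading coefficients and a quadratic polynomial. Shifting and positively rescaling each variable turns it into a quartic model, up to a constant. This preserves the signs of the mixed coefficients.

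**Lemma 5.1.** *Assume (5.1), and put $\lambda=-1/\phi''(\bar t)$ and $\nu=\lambda\phi''''(\bar t)/6$. Suppose that a quartic model has $k$ nondegenerate local minimizers. For every sufficiently small $\eta>0$, there is a vector $b$ such that (2.1) with $Q=I+\nu\eta^2J$ has at least $k$ nondegenerate local minimizers.*

*Proof.* Take $b=\bar tQ\mathbf 1+\lambda\phi'(\bar t)\mathbf 1+\nu\eta^3h$. Taylor's theorem gives

$$\frac{F(\bar t\mathbf 1+\eta v)-F(\bar t\mathbf 1)}{\nu\eta^4}\longrightarrow P(v)$$

in $C^2$ on compact sets. Apply (F3). ∎

The next lemma is the main step. It constructs a pair of variables with all four of its wells. After symmetrization, the average value of these wells depends on a third variable $u$ approximately as a negative multiple of $|u|^3$, up to a quadratic.

**Lemma 5.2.** *Let $I$ be a compact interval symmetric about $0$, and let $\epsilon>0$. There are positive numbers $a,\tau,\delta$ for which*

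$$\Gamma(v,w;u)=\frac{(v+\tau w+u)^2}{2\tau^3}+\frac{v^3}{3\tau}+\frac{w^3}3-aw+\frac{\delta^2}4(v^4+w^4)\tag{5.2}$$

*has four distinct nondegenerate local minimizers in $(v,w)$ for each $u\in I$. They depend smoothly on $u$, and their values $V_1(u),\dots,V_4(u)$ satisfy*

$$\left|\sum_{k=1}^4\big(V_k''(u)+V_k''(-u)\big)+8|u|-6\tau^{-3}\right|<\epsilon,\qquad u\in I.\tag{5.3}$$

*Proof.* We choose $a$, then $\tau$, then $\delta$. For $\delta=0$, the stationarity equations are

$$v+\tau w+u=-\tau^2v^2,\qquad w^2=a+v^2.$$

Take $w=\sqrt{a+v^2}$. For fixed $a>0$ and small $\tau$, the implicit function theorem gives a solution that is smooth in $(u,\tau)$, with

$$v=-u-\tau\sqrt{a+u^2}+O(\tau^2)\quad\text{in }C^1(I).$$

The Hessian in $(v,w)$ has first diagonal entry $\tau^{-3}(1+2\tau^2v)$ and determinant $2\tau^{-3}(w+\tau v+2\tau^2vw)$. Since $w\ge\sqrt a$, it is positive definite for small $\tau$.

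The value $V$ of this minimizer satisfies

$$V'(u)=\partial_u\Gamma=-\frac{v^2}\tau=-\frac{u^2}{\tau}-2u\sqrt{a+u^2}+O(\tau)\quad\text{in }C^1(I).$$

Consequently,

$$V''(u)+V''(-u)=-4\,\frac{a+2u^2}{\sqrt{a+u^2}}+O(\tau).$$

The fraction tends uniformly to $2|u|$ as $a\downarrow0$. Fix $a$ and then $\tau$ so that the right-hand side is within $\epsilon/2$ of $-8|u|$.

For small $\delta>0$, this branch persists on $I$ and defines $V_1$, with $V_1''\to V''$ uniformly as $\delta\downarrow0$. The full stationarity equations are

$$\begin{aligned}
\delta^2v^3+\frac{v^2}\tau+\frac{v+\tau w+u}{\tau^3}&=0,\\
\delta^2w^3+w^2-a+\frac{v+\tau w+u}{\tau^2}&=0.
\end{aligned}$$

We find the other three branches by rescaling. After clearing powers of $\delta$, each substitution below gives a system that is smooth at $\delta=0$.

| $(v,w)$ | Equations at $\delta=0$ | Solution $(X,Y)$ |
|---|---|---|
| $(X/\delta^2,\ Y/\delta)$ | $X^3+X^2/\tau=0,\quad Y^2+X/\tau^2=0$ | $(-\tau^{-1},\ \tau^{-3/2})$ |
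| $(X/\delta,\ Y/\delta^2)$ | $X^2/\tau+Y/\tau^2=0,\quad Y^3+Y^2=0$ | $(\tau^{-1/2},\ -1)$ |
| $(X/\delta^2,\ Y/\delta^2)$ | $X^3+X^2/\tau=0,\quad Y^3+Y^2=0$ | $(-\tau^{-1},\ -1)$ |

Each listed solution has a nonsingular triangular Jacobian. It therefore continues to small $\delta>0$, uniformly for $u\in I$. The four branches are distinct because they have different orders of growth.

On the three new branches, both diagonal entries

$$3\delta^2v^2+2v/\tau+\tau^{-3},\qquad3\delta^2w^2+2w+\tau^{-1}$$

of the Hessian $H_k$ tend uniformly to $+\infty$. Its off-diagonal entry remains $\tau^{-2}$. Thus $H_k\succ0$ for small $\delta$, and $H_k^{-1}\to0$. With $r=(\tau^{-3},\tau^{-2})^T$, we obtain

$$V_k''=\tau^{-3}-r^TH_k^{-1}r\longrightarrow\tau^{-3},\qquad k=2,3,4.$$

This proves (5.3) for small $\delta$. ∎

We now attach many such pairs to one variable. Each pair keeps its four wells, while the common variable acquires as many wells as we wish.

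**Lemma 5.3.** *For every integer $m\ge0$ and every $\omega\in(0,1)$, there are $n$ and a quartic model in $n$ variables with at least*

$$(1-\omega)(2m+3)\,2^{n-1}$$

*nondegenerate local minimizers. The off-diagonal entries of $J$ are nonnegative, and its graph consists of triangles that share one vertex and are otherwise disjoint.*

*Proof.* Consider the even $C^2$ function

$$W(u)=u^4+(6m^2+6m+1)u^2-2\sum_{j=-m}^m|u-j|^3.$$

On $[0,1]$, direct expansion gives $W(u)=u^2(u-1)^2-m^2(m+1)^2$. Crossing a knot $j$ to the right adds $-4(u-j)^3$ to the polynomial expression for $W$. Hence, for $0\le j\le m$,

$$W(u)=(u-j)^2(u-j-1)^2-m^2(m+1)^2\quad\text{on }[j,j+1].$$

For $j=m$, this formula holds for all $u\ge m$. Thus the $2m+3$ integers with $|u|\le m+1$ are nondegenerate local minimizers. By (F3), there is $\epsilon_0>0$ such that every function within $\epsilon_0$ of $W$ in $C^2(I_0)$, where $I_0=[-m-2,m+2]$, has at least $2m+3$ nondegenerate local minimizers.

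Take $\Gamma$ from Lemma 5.2 with $I=[-2m-2,2m+2]$. For a quadratic polynomial $q$ and an integer $N$, define

$$P=u^4+q(u)+\frac6N\sum_{j=-m}^m\ \sum_{e=\pm1}\ \sum_{l=1}^N\Gamma\big(ev_{jel},\,ew_{jel};\,e(u-j)\big).\tag{5.4}$$

This polynomial has $n=1+4(2m+1)N$ variables. After shifts and positive rescalings, it is a quartic model. Since $e^2=1$, the three mixed coefficients in each copy of $\Gamma$ are positive. The graph and the signs are therefore as stated.

Assign to each pair $(v_{jel},w_{jel})$ one of its four branches. There are $2^{n-1}$ assignments $\sigma$. Substituting the chosen branches into (5.4) gives

$$W_\sigma(u)=u^4+q(u)+\frac6N\sum_{j,e,l}V_{\sigma_{jel}}\big(e(u-j)\big).$$

The average over all assignments is

$$\overline W(u)=u^4+q(u)+\frac32\sum_{j,e}\sum_{k=1}^4V_k\big(e(u-j)\big),$$

which does not depend on $N$.

By (5.3), $\overline W''-W''$ is within $\frac32(2m+1)\epsilon$ of a constant on $I_0$. Choose $q$ to cancel that constant and to make $\overline W-W$ and its derivative vanish at $0$. If $\epsilon$ was chosen small enough, then

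$$\|\overline W-W\|_{C^2(I_0)}<\epsilon_0/2.$$

Keep $\Gamma$ and $q$ fixed from now on. Let $f_{jek}$ be the fraction of indices $l$ with $\sigma_{jel}=k$. Then

$$W_\sigma(u)-\overline W(u)=6\sum_{j,e,k}\Big(f_{jek}-\frac14\Big)V_k\big(e(u-j)\big).$$

For a uniformly random assignment, each $f_{jek}$ has mean $1/4$ and variance $3/(16N)$. The sum involves a fixed finite family of $C^2$ functions. By Chebyshev's inequality, for large $N$, at least $(1-\omega)2^{n-1}$ assignments satisfy

$$\|W_\sigma-\overline W\|_{C^2(I_0)}<\epsilon_0/2.$$

For each such assignment, $W_\sigma$ has at least $2m+3$ nondegenerate local minimizers $u^*$. Together with the selected branches, each $u^*$ gives a critical point of $P$. The Hessian block for the pairs is positive definite, and its Schur complement is $W_\sigma''(u^*)>0$. These points are therefore nondegenerate local minimizers of $P$. Distinct choices of $(\sigma,u^*)$ give distinct points. ∎

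**Theorem 5.4.** *Let $\phi$ satisfy (5.1), and put $\lambda=-1/\phi''(\bar t)$.*

1. *For every $K>0$, there are $n$, a nonsingular $n\times n$ matrix $A$ and data $y$ for which (1.1) has more than $K2^n$ nondegenerate local minimizers. Deleting one column makes $A$ balanced.*
2. *There are constants $c>2$ and $n_1$, independent of $\phi$, with the following property. For every $n\ge n_1$ and $\epsilon>0$, there are data $y$ and a symmetric matrix $A$ with positive entries and $\|A-I\|<\epsilon$ for which (1.1) has at least $c^n$ nondegenerate local minimizers.*

*Proof.* For the first statement, apply Lemma 5.3 with $\omega=1/2$ and $2m+3>4K$. Then apply Lemma 5.1 and take $A=Q^{1/2}$. Deleting the column of the common vertex leaves a graph of disjoint edges. Changing the sign of one endpoint of each edge makes its entry negative.

For the second statement, Lemma 5.3 with $m=0$ and $\omega=1/6$ gives a model in $n_1$ variables with at least $\frac54\,2^{n_1}$ nondegenerate local minimizers. For $n\ge n_1$, take $\lfloor n/n_1\rfloor$ copies in disjoint variables. Give each remaining variable the potential $v^4/4-v^2/2$. The resulting model has at least

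$$2^n(5/4)^{\lfloor n/n_1\rfloor}\ge c^n,\qquad c=2(5/4)^{1/(2n_1)}>2,$$

nondegenerate local minimizers.

By (F3), we may increase all off-diagonal entries of $J$ slightly, making them positive. Apply Lemma 5.1 and set

$$A=(I+\nu\eta^2J)^{1/2}=I+\tfrac12\nu\eta^2J+O(\eta^4).$$

For small $\eta$, this matrix has positive entries and satisfies $\|A-I\|<\epsilon$. ∎

## 6. EXAMPLES AND COMPARISONS

By Harary's theorem [7], $A$ is balanced exactly when every cycle in the graph of $A^TA$ contains an even number of positive entries. Theorem 4.1 therefore covers all problems with $n\le2$, and all bidiagonal matrices, including two-pixel motion blur with zero boundary conditions.

It also covers denoising with a quadratic smoothing term,

$$\frac12\|x-y\|^2+\frac\mu2\sum_{j\sim l}(x_j-x_l)^2+\lambda\sum_j\phi(x_j),\qquad\mu\ge0,$$

on any pixel graph. This problem has at most $2^n$ local minimizers for $\phi_1$, and also for $\phi_2$ when $y\ge0$.

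Lemma 5.1 transfers the upper bound to quartic models: if the off-diagonal entries of $J$ are nonpositive, there are at most $2^n$ nondegenerate local minimizers. Thus the weak-coupling count of linearly stable states in [15] is maximal over all diffusion strengths.

Table 1 compares the largest possible numbers of strict local minimizers.

**Table 1.** Maximum over matrices in the stated class, data and $\lambda$.

| Regularizer | Balanced $A$ | General $A$, $n\ge n_1$ |
|---|---|---|
| $\lvert t\rvert^q$, $0<q<1$ | at most $2^n$ | at most $2^n$ |
| $\log(1+t^2)$ | exactly $2^n$ | between $c^n$ and $(3^n+1)/2$ |
| $t^2/(1+t^2)$ | between $2^n$ and $3^n$; exactly $2^n$ if $\Sigma A^Ty\ge0$ | between $c^n$ and $(5^n+1)/2$ |

The smoothed penalty $(1+t^2)^{q/2}$, with $0<q<1$, satisfies (5.1) at $\bar t=\sqrt{3/(1-q)}$. By Remark 2.3 and Theorem 5.4, smoothing $|t|^q$ in this way increases the worst-case number of minimizers by an exponential factor.

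Theorem 5.4 is an extremal statement. Its minimizers lie close to the constant image $\bar t\mathbf 1$, and we have not estimated $n_1$. The wide motion and Gaussian blurs of [1] are not balanced, since a nonnegative row that mixes three pixels creates a triangle of positive entries. For those particular matrices, we obtain only Proposition 2.2 and, under full column rank, Theorem 3.1.

## 7. CONCLUSION

For the Cauchy regularizer, $2^n$ is the exact maximal number of local minimizers for every balanced matrix of full column rank. The same holds for the Geman–McClure regularizer under a sign condition on the data. For both regularizers, an arbitrarily mild positive blur can exceed this count by an exponential factor in high dimension. We leave open the exact growth rate, whether a Toeplitz blur can exceed $2^n$, and whether the sign condition on the data can be removed.
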